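# Network reconstruction of generic dynamical polytrees and acyclic graphs with unobserved nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The paper asks how much of a linear dynamical network is determined by the exact spectral density of its observed nodes. The links are rational and strictly proper, the noises are uncorrelated with rational spectra, and all coefficients are generic. The orders and the number of hidden nodes are unknown. First, a polytree is reconstructed in polynomial time, with its directions, if each hidden node has degree at least two and outdegree at least one. Neither bound can be lowered. Second, the tree assumption is removed. Consider acyclic networks in which each hidden node has outgoing links of total order at least two, and no hidden root has all its paths to the observed nodes passing through one other node. Among the networks of least order in this class, the spectral density determines the directed graph and all the dynamics, up to the scale of the hidden signals. First-order links suffice when each hidden node has two children. The second reconstruction uses a finite search and is not claimed to be efficient.

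## I. INTRODUCTION

Passive measurements of a network rarely cover all its nodes. A reconstruction method must therefore find the unmeasured nodes as well as the links.

Materassi and Salapaka [1], building on the latent tree methods of [2], recover the undirected skeleton of a dynamical polytree whose hidden nodes have degree at least three and outdegree at least two. Sepehr and Materassi [3] give a polynomial-time algorithm for polyforests under degree conditions that they show to be necessary when the dynamics are unrestricted. They treat polytrees of random variables in [4]. Etesami, Kiyavash and Coleman [5] recover directed polytrees from time lags. In all these results a hidden node needs two children.

Beyond trees, the guarantees restrict the hidden part or do not aim to recover it. For autoregressive models, [6] recovers hidden trees under further conditions, and otherwise lists candidate networks. The method of [7] needs well separated hidden nodes. In [8], minimal order and minimum phase determine the links among the observed variables. The criteria of [9], and those of [10] for latent processes, identify transfer functions on a known graph.

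This paper shows that the degree conditions and the tree assumption can both be relaxed when the links have generic dynamics.

- Theorem 12 lowers the two bounds of [1] to degree two and outdegree one, which is optimal, and also recovers the directions. It holds for links of every positive order.
- Theorem 13 allows arbitrary undirected cycles, under the two conditions of Definition 3, and recovers the whole model. The orders need not grow with the network. For example, two observed nodes can determine arbitrarily many hidden nodes joined by first-order links.

Both theorems assume strictly proper links, generic coefficients and exact spectra. They therefore do not contain the theorems of [1], [3], which also cover static and non-generic links, and they do not contradict the necessity result of [3].

Some ingredients are borrowed. Additive distances come from [1], [2], and the quantity $\delta$ below is a spectral version of the discrepancy of [5]. Selection by least order is used in [8]. The class group computation in Lemma 8 is the usual one for toric varieties [11].

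Sections II and III give the definitions and the problem. Section IV develops the tools, Section V proves the two theorems, and Section VI gives examples.

## NOTATION

- $f^*(z):=f(1/z)$
- $O$: the set of observed nodes
- $\operatorname{dist}(u,v)$: the number of links between two nodes of a polytree
- $\operatorname{Cl}(A)$: the divisor class group of a normal domain $A$

## II. PRELIMINARY DEFINITIONS AND NOTIONS

**Definition 1 (Linear Dynamic Graph [1]):** An LDG is a finite system of processes
$$x_v=e_v+\sum_u H_{vu}(z)x_u .$$
The $H_{vu}$ are real-rational, with no poles on the unit circle. The noises $e_v$ are mutually uncorrelated, with rational spectra $\phi_v$ that are positive on the unit circle. There is a link $u\to v$ when $H_{vu}\ne0$. Nodes outside $O$ are *hidden*, and nodes without parents are *roots*.

Every LDG in this paper is acyclic, meaning that it has no directed cycles. It is a *polytree* if its skeleton is a tree. As in [1], the filters may be non-causal.

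Let $T_{vu}$ be the entries of $(I-H)^{-1}$, and let $T_u=(T_{au})_{a\in O}$. The observed spectral density is
$$\Phi=\sum_w \phi_w\,T_w\,(T_w^*)^{\top}.\tag{1}$$

**Definition 2 (Order and genericity):** The order of a link is its McMillan degree. The order of a noise is its number of poles in the open unit disc, with multiplicity. The order of an LDG is the sum of all these orders. An LDG is *generic* if
$$H_{vu}=\sum_{\alpha:\,u\to v}\frac{r_\alpha}{z-p_\alpha},\qquad 
\phi_v=c_v+\sum_{\alpha\text{ at }v}\frac{r_\alpha}{(z-p_\alpha)(z^{-1}-p_\alpha)},\tag{2}$$
where all the numbers $p_\alpha,r_\alpha,c_v$ are algebraically independent over $\mathbb Q$.

Fix a graph, strictly proper links of given orders, and noises of given orders. Then almost every choice of real coefficients is generic. White noises are allowed.

An index $\alpha$ in (2) is called a *link pole* with tail $u$ and head $v$, or a *noise pole* with head $v$. For noise poles we take $|p_\alpha|<1$.

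A node $d$ *dominates* $v$ if every directed path from $v$ to an observed node contains $d$. Paths of length zero count. A node is *free* if only the node itself dominates it. Observed nodes are thus free.

**Definition 3 (Admissible LDG):** An LDG is *admissible* if its links are strictly proper and

- (A1) the links leaving each hidden node have total order at least two;
- (A2) every hidden root is free.

By (A1), every node has a directed path to $O$. A polytree with strictly proper links that meets the degree conditions of [1] is admissible.

**Definition 4 (Rescaling):** Given nonzero numbers $t_v$, equal to $1$ on $O$, a *rescaling* replaces $H_{vu}$ by $t_vH_{vu}/t_u$ and $\phi_v$ by $t_v^2\phi_v$. It leaves $\Phi$ unchanged. Two LDGs are *equivalent* if they differ by a real rescaling and a renaming of hidden nodes.

## III. PROBLEM FORMULATION

The rational matrix $\Phi$ of a generic LDG is given. The hidden nodes, the links and the orders are unknown. Find the directed graph and, when possible, the LDG up to equivalence.

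## IV. PRELIMINARY RESULTS

### A. Distances in a polytree

Two nodes of a polytree are *related* if they have a common ancestor, where a node counts as its own ancestor. Equivalently, the path between them has no collider, that is, no interior node entered by both adjacent links. The path then descends to both ends from a node called its *top*.

For related $a,b\in O$, let $\delta(a,b)$ be the order of vanishing of $\Phi_{ab}$ at infinity. Write $\Phi_{ab}=z^jn_{ab}/q_{ab}$, with coprime polynomials that do not vanish at $0$, and put
$$\eta(o;a,b)=\deg\gcd(q_{oa},q_{ob})-\deg\gcd(n_{oa},n_{ob}).$$

**Lemma 5:** In a generic polytree the following hold for observed nodes.

1. $\Phi_{ab}\neq0$ exactly when $a,b$ are related. If their top is $t$, then $\delta(a,b)=\operatorname{dist}(t,a)$.
2. Suppose that $a,b$ are unrelated and that both are related to $o$. The node $m$ common to the three connecting paths is a collider between $a$ and $b$ and an ancestor of $o$. Moreover $\eta(o;a,b)=\operatorname{dist}(m,o)$.

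*Proof:* We use $\Phi_{uv}$ also for cross spectra involving hidden nodes. Unrelated nodes have zero cross spectrum. Related nodes have $\Phi_{ab}=T_{at}\Phi_{tt}T_{bt}^*$. Each link has a simple zero at infinity and is finite and nonzero at $0$, and $\Phi_{tt}(\infty)=c_t$. This proves 1.

The path from $a$ to $b$ has a collider. Its two parts on either side of $m$ have none, so the collider is $m$. The path from $a$ to $o$ enters $m$ and must then descend to $o$. Hence
$$\Phi_{oa}=T_{om}\Phi_{ma},\qquad \Phi_{ob}=T_{om}\Phi_{mb}.$$
The functions $T_{om},\Phi_{ma},\Phi_{mb}$ depend on disjoint sets of parameters. A zero or pole common to two of them would therefore be algebraic over $\mathbb Q$. But every link and every $\Phi_{tt}$ is finite and nonzero at each nonzero algebraic number. So the two gcds are the denominator and the numerator of $T_{om}$, whose degrees differ by $\operatorname{dist}(m,o)$. ∎

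**Proposition 6:** In a generic polytree, let $a_0,\dots,a_n$ be a shortest chain of observed nodes from $a_0$ to $a_n$ in which consecutive nodes are related. Then
$$\operatorname{dist}(a_0,a_n)=\sum_{i=0}^{n-1}\big[\delta(a_i,a_{i+1})+\delta(a_{i+1},a_i)\big]-2\sum_{i=1}^{n-1}\eta(a_i;a_{i-1},a_{i+1}).\tag{3}$$

*Proof:* The nodes $a_{i-1},a_{i+1}$ are unrelated, so Lemma 5 gives a collider $m_i$ that is an ancestor of $a_i$. On the path from $a_i$ to $a_{i+1}$, the nodes $m_i$ and $m_{i+1}$, when defined, lie strictly below the top and on opposite sides of it. The walk through $a_0,m_1,\dots,m_{n-1},a_n$ arrives at and leaves each $m_i$ by different links. It is therefore a path, and (3) is its length. ∎

### B. The algebra of an acyclic network

From now on, a directed path $\pi$ includes a choice of one pole on each of its links, and $r_\pi$ is the product of the corresponding $r_\alpha$. A *route* to $a$ consists of a node $w$, one coefficient $\sigma$ of $\phi_w$ in (2) (either $c_w$ or some $r_\alpha$), and a path $\pi$ from $w$ to $a$. Its *monomial* is $\sigma r_\pi^2$.

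Valuations are written multiplicatively and may have any rank. They are extended to rational functions of $z$ by the Gauss norm, which assigns to a polynomial the largest value of a coefficient. This norm is multiplicative, and $|f^*|=|f|$.

The next lemma says that generic poles prevent cancellation, whatever the other coefficients are.

**Lemma 7 (No cancellation):** Consider (1)–(2) on any acyclic graph. Let the $p_\alpha$ be algebraically independent, and let the $r_\alpha,c_v$ be arbitrary elements of a field $F\supseteq\mathbb Q(p)$.

1. If $\Phi_{aa}=0$, then all monomials of routes to $a$ vanish.
2. For every valuation of $F$ trivial on $\mathbb Q(p)$, the norm $|\Phi_{aa}|$ is the largest value of a monomial of a route to $a$.

*Proof:* See the Appendix. ∎

Now take an admissible LDG of order $N$ in the form (2). Suppose that the $p_\alpha$ and the $c_a$, $a\in O$, are algebraically independent, and let $k\subset\mathbb C$ be the algebraic closure of the field they generate. Rescale so that $c_u=1$ at each hidden root with white noise. Let $U$ be the set of all other hidden nodes.

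Treat the remaining coefficients as variables of the ring
$$\mathcal P=k[\,r_\alpha,\ c_u\ (u\in U)\,].$$
Let $\varepsilon_u$, $u\in U$, be the standard basis of $\mathbb Z^U$, and put $\varepsilon_u=0$ for $u\notin U$. Grade $\mathcal P$ as follows:

- the variable of a link pole $u\to v$ has degree $\varepsilon_u-\varepsilon_v$;
- every variable in $\phi_v$ has degree $-2\varepsilon_v$.

Rescaling the nodes of $U$ multiplies a variable of degree $\gamma$ by $t^{-\gamma}$. Let $B$ be the subring of degree zero. Let $A$ be the normalization of the $k$-algebra generated by the finite values $\Phi_{ab}(\zeta)$, $\zeta\in k$. The residues of $\Phi$ are $k$-linear combinations of these values, so they lie in $A$.

**Lemma 8:** The ring $B$ is a normal domain of dimension $N$, finite over $A$. Its prime divisors are the valuations $\operatorname{ord}_f$, one for each homogeneous irreducible $f\in\mathcal P$ up to constants. The map $f\mapsto\deg f$ induces an isomorphism $\operatorname{Cl}(B)\cong\mathbb Z^U$.

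*Proof:* See the Appendix. ∎

Let $v=d_0,d_1,\dots,d_j$ be the dominators of $v$ in path order, and write $d(v)=d_j$. The node $d(v)$ is free. The others are hidden and not free, so they lie in $U$ by (A2). Define
$$C_v=\prod_{i<j}T_{d_{i+1}d_i},\qquad S_u=\sum_w T_{uw}\,\phi_w\,T_w^* .$$
Then $T_v=C_vT_{d(v)}$. A vector over $\mathcal P$ is *primitive* if its entries have no common factor.

**Lemma 9 (Residues):** Let $\alpha$ have head $v$, and put $p=p_\alpha$. Up to a constant in $k\setminus\{0\}$, the residue $R_\alpha$ of $\Phi$ at $p$ equals $g_\alpha\ell_\alpha\rho_\alpha^\top$. Here $\ell_\alpha=T_{d(v)}(p)$ is primitive of degree $\varepsilon_{d(v)}$, and $\rho_\alpha$ is primitive, with the following data.

| Type of $\alpha$ | $\rho_\alpha$ | $\deg\rho_\alpha$ | $g_\alpha$ |
|---|---|---|---|
| noise pole | $T_{d(v)}(1/p)$ | $\varepsilon_{d(v)}$ | $r_\alpha C_v(p)C_v(1/p)$ |
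| link pole, tail $u$ a root | $T_u(1/p)$ | $\varepsilon_u$ | $r_\alpha C_v(p)\phi_u(p)$ |
| link pole, tail $u$ not a root | $S_u(p)$ | $-\varepsilon_u$ | $r_\alpha C_v(p)$ |

The factors $T_{d_{i+1}d_i}$ in $C_v(p)$ and $C_v(1/p)$ are irreducible, of degree $\varepsilon_{d_i}-\varepsilon_{d_{i+1}}$. The factor $\phi_u(p)$ is constant, or irreducible of degree $-2\varepsilon_u$. For a link pole, $\rho_\alpha$ involves $r_\alpha$, and it is multilinear exactly when $u$ is a root.

*Proof:* See the Appendix. ∎

### C. Two networks with the same spectrum

Let $\mathcal G$ be generic and admissible, of order $N$. Let $\mathcal G'$ be admissible, of order at most $N$, with the same $\Phi$. Primed symbols refer to $\mathcal G'$, which is not assumed generic.

**Lemma 10:** The LDG $\mathcal G'$ has the form (2), with $p'_\alpha=p_\alpha^{\pm1}$ and $k'=k$. After a real rescaling of $\mathcal G'$, evaluation at the actual coefficients embeds both $\mathcal P$ and $\mathcal P'$ in $\mathbb C$, and $A'=A$.

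*Proof:* By Lemma 9, $\Phi$ has $N$ distinct nonzero poles in the open unit disc. Each pole $p$ of a link of $\mathcal G'$ can account for only one of them, $p$ or $1/p$. The same holds for each noise pole. The bound on the order forces a bijection, with all poles simple. This gives the form (2). Also $c'_a=\Phi_{aa}(\infty)=c_a$ for $a\in O$, so $k'=k$.

The ring $\mathcal P$ embeds by genericity. By Lemma 8, the values of $\Phi$ then have transcendence degree $N$ over $k$. They lie in the image of $B'$, a domain of dimension $N$. Hence $B'$ embeds and $A'=A$.

In particular $c'_u\neq0$ for $u\in U'$, because $c'_u$ divides a monomial of $B'$. Rescale the nodes of $U'$ by real numbers algebraically independent over all the coefficients. The $N+|U'|$ variables of $\mathcal P'$ then have transcendence degree $N+|U'|$, so $\mathcal P'$ embeds. ∎

The two networks now play symmetric roles. Since $\Phi^*=\Phi^\top$, the matrix $R'_\alpha$ equals $R_\alpha$ if $p'_\alpha=p_\alpha$. Otherwise it is a constant multiple of $R_\alpha^\top$.

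We use standard facts on a finite extension $A\subset B$ of normal finitely generated domains [12, Ch. 1]. Pullback and pushforward of divisors preserve principal divisors. Pullback followed by pushforward is multiplication by the degree of the extension. The pushforward of a prime divisor is a positive multiple of the prime below it.

**Proposition 11:** There is an identification $U=U'$ under which, up to the signs of the coordinates, $\deg r_\alpha=\deg r'_\alpha$ and $\{\deg\ell_\alpha,\deg\rho_\alpha\}=\{\deg\ell'_\alpha,\deg\rho'_\alpha\}$. After a complex rescaling of $\mathcal G'$,
$$r'_\alpha=\lambda_\alpha r_\alpha,\qquad \lambda_\alpha\in k\setminus\{0\},\quad\text{for all }\alpha.\tag{4}$$

*Proof:* Let $K$ be the fraction field of $A$, and let $\Gamma=\operatorname{Cl}(A)\otimes\mathbb Q$. For a nonzero vector or matrix $y$ over $K$, put
$$\operatorname{div}y=\sum_\Delta\big(\min_i\operatorname{ord}_\Delta y_i\big)\Delta ,$$
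where $\Delta$ runs over the prime divisors of $A$.

*Step 1: the class group.* The directions of $\ell_\alpha$ and $\rho_\alpha$ are defined over $K$, since they are the column and row directions of $R_\alpha$. Represent one of them by $y=\xi/\xi_i$, where $\xi$ is the primitive vector and $\xi_i\ne0$. The pullback of $-\operatorname{div}y$ to $B$ is $\operatorname{div}\xi_i$, whose class is $\deg\xi$. Thus each $\alpha$ gives an unordered *pair* of classes in $\Gamma$, the same for both networks, that pulls back to $\{\deg\ell_\alpha,\deg\rho_\alpha\}$.

Each $u\in U$ is the tail of a pole, so $\pm\varepsilon_u$ is a pullback. Hence the pullback $\Gamma\to\mathbb Q^U$ is onto. It is therefore an isomorphism, with inverse a positive multiple of the pushforward. Identify $\Gamma$ with $\mathbb Q^U$, and likewise with $\mathbb Q^{U'}$. It follows that

(∗) if $f$ lies above $\Delta$, then $\deg f$ is a positive multiple of the class of $\Delta$.

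The nonzero members of the pairs are, up to sign, exactly the $\varepsilon_u$, and also exactly the $\varepsilon'_u$. This identifies $U$ with $U'$, with $\varepsilon'_u=\pm\varepsilon_u$.

*Step 2: signs.* A root $u\in U$ has a noise pole, whose pair is $\{\varepsilon_u,\varepsilon_u\}$. Only noise poles have pairs with two equal nonzero members, and those members have positive sign. So $\varepsilon'_u=\varepsilon_u$ whenever $u\in U$ is a root of either network.

Suppose next that $u$ is not free in $\mathcal G$. Then $+\varepsilon_u$ belongs to no pair. Either $u$ is a root of $\mathcal G'$, or $-\varepsilon'_u$ belongs to a pair. In both cases $\varepsilon'_u=\varepsilon_u$.

*Step 3: the divisor of $r_\alpha$.* The divisor $\operatorname{div}R_\alpha$ is the same for both networks. Its pullback to $B$ is $\operatorname{div}g_\alpha$. Let $\Delta_\alpha$ be the prime of $A$ below $r_\alpha$. We show that
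$$\Delta_\alpha\text{ pulls back to }\operatorname{div}r_\alpha,\qquad\text{and}\qquad\Delta_\alpha=\Delta'_\alpha .\tag{5}$$
Since $r_\alpha$ divides $g_\alpha$ exactly once, the first claim holds as soon as no other factor of $g_\alpha$ lies above $\Delta_\alpha$.

Let $I$ be the set of $u\in U$ such that $\varepsilon_u$ occurs in the class of a component of $\operatorname{div}R_\alpha$, while neither $\varepsilon_u$ nor $-\varepsilon_u$ is in the pair of $\alpha$. This set is the same for both networks. By (∗) and Lemma 9, $I=\{d_0,\dots,d_{j-1}\}$. By Step 2, the two bases agree on $I$.

Suppose that $I\neq\emptyset$. The sum of the $I$-coordinates of the degree is negative for $r_\alpha$, and nonnegative for every other irreducible factor of $g_\alpha$. By (∗), no other factor lies above $\Delta_\alpha$, and $\Delta_\alpha$ is the only component with a negative sum. The same description holds for $\Delta'_\alpha$. This gives (5).

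Suppose that $I=\emptyset$. Up to a constant, $g_\alpha$ is $r_\alpha$ or $r_\alpha\phi_u(p_\alpha)$, where the tail $u$ is a root with non-white noise. In the second case the two factors lie above different primes:

- if $u\in U$, their degrees have $u$-coordinates of opposite signs;
- if $u\in O$, then $\phi_u(p_\alpha)=\Phi_{uu}(p_\alpha)$ belongs to $A$ and is not divisible by $r_\alpha$.

This proves the first claim, in both networks.

If $\Delta_\alpha\neq\Delta'_\alpha$, then both networks are in the second case, and $\Delta_\alpha$ pulls back to $\operatorname{div}\phi'_{u'}(p'_\alpha)$ in $B'$. Comparing classes gives $\varepsilon_u-\varepsilon_v=-2\varepsilon'_{u'}$. This forces $\varepsilon'_{u'}=0$, so $u'$ is observed. Then $\Phi_{u'u'}(p'_\alpha)\in A$ vanishes along $\Delta_\alpha$, and so it is divisible by $r_\alpha$ in $\mathcal P$. But its constant term is $c_{u'}\ne0$. This contradiction proves (5).

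In particular, $\deg r_\alpha$ and $\deg r'_\alpha$ are the same element of $\Gamma$.

*Step 4: rescaling.* Let $n\in\mathbb Z^N$ satisfy $\sum n_\alpha\deg r_\alpha=0$. Then $M\sum n_\alpha\Delta_\alpha=\operatorname{div}g$ for some integer $M\ge1$ and some $g\in K$. By (5), $r^{Mn}/g$ is a unit of $B$ and $(r')^{Mn}/g$ is a unit of $B'$. Both lie in $k$. As $k$ is algebraically closed, $(r')^n/r^n\in k$.

The homomorphism $n\mapsto (r')^n/r^n\in\mathbb C^\times/k^\times$ therefore depends only on $\sum n_\alpha\deg r'_\alpha$. Its target is divisible, so it is induced by a homomorphism on $\mathbb Z^{U'}$. Lift the images of the $\varepsilon'_u$ to numbers $t_u\in\mathbb C^\times$. Rescaling by these numbers gives (4). ∎

## V. RECONSTRUCTION ALGORITHMS

### A. Polytrees

**Algorithm 1**

1. Join $a,b\in O$ in an auxiliary graph when $\Phi_{ab}\neq0$.
2. Compute all distances between observed nodes by (3).
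3. Build the tree with unit edges and with all leaves in $O$ that has these distances.
4. For each related pair $a,b$, locate the node at distance $\delta(a,b)$ from $a$ on the path to $b$. Orient the path away from that node.

**Theorem 12:** Consider a generic polytree, with links of any positive orders. If each hidden node has degree at least two and outdegree at least one, Algorithm 1 returns the directed polytree, including all hidden nodes. It uses a number of arithmetic operations and comparisons polynomial in the number of nodes and the order. If either bound fails at a hidden node, an LDG with fewer nodes and no larger order has the same $\Phi$.

*Proof:* Every node has an observed descendant. Choosing one for each collider on the path between two observed nodes shows that the auxiliary graph is connected. Step 2 is then correct by Proposition 6.

All leaves are observed, so the distances determine the skeleton [13]. Explicitly, insert the observed nodes one at a time. A new node $a$ lies at distance
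$$\min_{b,c}\tfrac12\big[\operatorname{dist}(a,b)+\operatorname{dist}(a,c)-\operatorname{dist}(b,c)\big]$$
from the current tree, where $b,c$ range over the nodes already inserted. It attaches to the path of a minimizing pair, at the point determined by $\operatorname{dist}(a,b)$.

Step 4 assigns correct directions by Lemma 5, and it reaches every link. Indeed, from a link one can descend to an observed node, and ascend to an observed node or a hidden root. From a hidden root one can descend to an observed node through a second child. Only polynomial gcds, shortest paths and tree insertions are used, which gives the operation count.

Finally, a hidden node without children can be deleted. A hidden root $u$ with a single child $v$ can be deleted after adding $H_{vu}H_{vu}^*\phi_u$ to $\phi_v$. Neither operation changes $\Phi$ or raises the order. ∎

### B. Acyclic graphs

**Algorithm 2**

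1. Let $N$ be the number of poles of $\Phi$ in the open unit disc.
2. List the acyclic graphs on $O$ and at most $N/2$ hidden nodes, with link and noise orders of sum $N$, that satisfy (A1) and (A2).
3. For each of them, decide whether some real coefficients give an admissible LDG with spectrum $\Phi$. Return any solution found.

Step 3 is a finite procedure in exact real arithmetic, by quantifier elimination [14].

**Theorem 13:** Let $\mathcal G$ be a generic admissible LDG. Every admissible LDG with the same $\Phi$ and no larger order is equivalent to $\mathcal G$. In particular, Algorithm 2 recovers the hidden nodes, the directed links, the transfer functions and the noise spectra of $\mathcal G$, up to equivalence.

*Proof:* Let $\mathcal G'$ be such an LDG, rescaled so that (4) holds. Each vector $T'_v(\zeta)$ is now a multilinear polynomial vector in the $r_\alpha$ over $k$, and it is primitive when $v$ is free. Primitive vectors with the same direction differ by a constant.

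*Poles.* The column direction of $R'_\alpha$ is defined over $k(r_\beta:\beta\ne\alpha)$. So is its row direction, if $\alpha$ is a noise pole of $\mathcal G'$. If $\alpha$ is a link pole of $\mathcal G$, the direction of $\rho_\alpha$ is not defined over that field, by Lemma 9. Hence $\alpha$ is a link pole of $\mathcal G'$ and $p'_\alpha=p_\alpha$. By symmetry, the two networks have the same link poles, and therefore the same noise poles. Thus $R'_\alpha=R_\alpha$ for all $\alpha$.

*Heads.* For a link pole, $\deg\rho_\alpha$ tells whether the tail is in $U$, and if so which node it is. For any pole, $\deg r_\alpha$ then gives the same information about the head. These data agree in the two networks by Proposition 11.

If the head $v$ is outside $U$, it is observed, and so is the head $v'$ in $\mathcal G'$. The primitive vectors $T_v(p_\alpha)$ and $T'_{v'}(p_\alpha)$ are proportional. Each has a constant term only in the entry of its own node, and that term is $1$. Hence
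$$v'=v,\qquad T'_v(p_\alpha)=T_v(p_\alpha).\tag{6}$$

*Tails.* If the tail of $\alpha$ in $\mathcal G'$ is a root, then $\rho_\alpha$ is multilinear, so its tail in $\mathcal G$ is a root. The converse follows by symmetry. For such tails $u,u'$ we have
$$T'_{u'}(1/p_\alpha)=\mu_uT_u(1/p_\alpha),\qquad\mu_u\in k\setminus\{0\}.\tag{7}$$
Constant terms show that $u$ is observed exactly when $u'$ is, and then $u'=u$.

Let $u\notin U$ have a child. It is either a root or the observed head of a pole. So (6) or (7) gives a node $u'\notin U$ of $\mathcal G'$ such that $T_u$ and $T'_{u'}$ have the same monomials.

Call a link pole *initial* if its tail is outside $U$. This notion is the same in both networks. The poles leaving $u$ are exactly the initial poles that occur in a monomial of $T_u$ with no other initial pole. To see this, note that each nontrivial path from $u$ starts with an initial pole, and that a path stopped at its next observed node contains no other. Hence the same poles leave $u$ and $u'$.

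All tails now correspond. The two directed graphs are therefore isomorphic by a map that fixes $O$ and preserves the position of every pole.

*Coefficients.* Let $\lambda_\pi$ be the product of the $\lambda_\alpha$ along $\pi$. By (7), $\lambda_\pi=\mu_u$ for every path from a root $u$ to an observed node. Every node $v$ descends from a root. So $\lambda_\pi$ has a common value $\mu_v$ on all paths from $v$ to observed nodes. The path of length zero gives $\mu_v=1$ for $v\in O$.

It follows that $\lambda_\alpha=\mu_u/\mu_v$ for every link pole $u\to v$. One more rescaling makes all links equal. The residues at the noise poles then give $r'_\alpha=r_\alpha$ for those poles as well. What remains of (1) is
$$\sum_w(c'_w-c_w)T_{aw}T_{aw}^*=0,\qquad a\in O.$$
Lemma 7 gives $c'_w=c_w$ for every $w$.

The total rescaling is real, because the original links are real-rational and each node has a path to $O$. Finally, $\mathcal G$ itself is among the solutions sought by Algorithm 2, so the algorithm returns one. ∎

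## VI. EXAMPLES

### A. Step by step execution of Algorithm 1

Take the links $a\to h_1$, $b\to h_1$, $h_1\to h_2$ and $h_2\to o$, with $O=\{a,b,o\}$. Both hidden nodes violate the conditions of [1].

Here $\Phi_{ab}=0$, $\delta(o,a)=\delta(o,b)=3$ and $\delta(a,o)=\delta(b,o)=0$. The common factor of $\Phi_{oa}$ and $\Phi_{ob}$ has two more poles than zeros, so $\eta(o;a,b)=2$. Formula (3) gives $\operatorname{dist}(a,b)=3+3-4=2$. Step 3 inserts $h_1$ and $h_2$, and Step 4 directs all links towards $o$.

### B. Two observed nodes

Take any number of layers of two nodes each. Join each node to both nodes of the next layer, and observe only the last layer. With first-order links and white noises, this network is admissible. For generic coefficients, Theorem 13 recovers it from a $2\times2$ spectral density.

### C. Condition (A1) cannot be weakened to order one

Consider $a\to h_1\to h_2\to b$ with $O=\{a,b\}$. Let the last two links be $1/(z-p)$ and $1/(z-q)$, and let the hidden noises be white with variances $c_1,c_2$. Exchange these two links, and use the variances
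$$c_2'=c_2\,p/q,\qquad c_1'=c_1+c_2(1+p^2)-c_2'(1+q^2).$$
Then $\Phi$ is unchanged. The new variances are positive when $pq>0$ and $c_1$ is large. So the transfer functions are not identifiable on an open set of parameters, although Theorem 12 still recovers the graph.

## VII. CONCLUSIONS

For generic strictly proper dynamics, a polytree can be reconstructed efficiently as soon as its hidden nodes have degree at least two and outdegree at least one. Under (A1) and (A2), an arbitrary acyclic network is determined, together with its dynamics, among the admissible networks of least order. An efficient algorithm for the second result, finite-sample bounds, and networks with feedback or direct feedthrough are not addressed here.

## APPENDIX

*Proof of Lemma 7:* Each term of $\Phi_{aa}$ is a function in $\mathbb Q(p)(z)$ times a product $\sigma r_\pi r_{\pi'}$. The square of this product is a product of two route monomials. We may therefore delete every coefficient, and every node, that lies on no route with nonzero monomial. If nothing remains, both claims are trivial.

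*Claim 1 implies claim 2 for the same set of poles.* Let $t$ be a route monomial of largest value. For each $w$, let $t_w$ be a product $r_\pi$ of largest value among the paths from $w$ to $a$. Replace $r_\alpha$ by $r_\alpha t_v/t_u$ on each link $u\to v$, and replace each coefficient $\sigma$ of $\phi_w$ by $\sigma t_w^2/t$.

This divides $\Phi_{aa}$ and all route monomials by $t$. All coefficients now have value at most $1$, and one route monomial equals $1$. By claim 1 over the residue field, the reduction of $\Phi_{aa}/t$ is nonzero. Hence $|\Phi_{aa}|=|t|$.

*Claim 1.* We use induction on the number of poles. Suppose that $\Phi_{aa}=0$ although some route remains. Regard each remaining term of $\phi_v$, and each remaining link pole with head $v$, as an arrow entering $v$. If each node has one entering arrow, there is only one route, and $\Phi_{aa}$ is a nonzero product.

Otherwise choose a node $v$ with at least two entering arrows, all of whose proper ancestors have exactly one. At most one arrow entering $v$ is the constant $c_v$. So we can choose one, $\alpha$, that carries a pole $p=p_\alpha$. Let $\beta$ be another.

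Let $k_0$ be the algebraic closure of the field generated by the other poles. By the Nullstellensatz, we may take the coefficients, still nonzero, in a finite extension $F$ of $k_0(p)$. For the places $\nu$ of $F/k_0$, put $|x|_\nu=e^{-\operatorname{ord}_\nu x}$, and define the height
$$h(f)=\sum_\nu\log|f|_\nu,\qquad f\in F(z)\setminus\{0\}.$$
The height is additive on products. It vanishes on nonzero elements of $k_0(z)$ and, by the product formula, of $F$. Moreover $h(z-p)=[F:k_0(p)]>0$.

Let $\Psi$ be $\Phi_{aa}$ with $\alpha$ deleted, and let $g=T_{av}$. The induction hypothesis, including claim 2, applies to $\Psi$. It also applies to $gg^*$, which is the spectrum produced by a single unit noise at $v$. Neither involves $p$, and both are nonzero. Extending a fixed initial route through $\beta$ by all paths from $v$ to $a$ gives $|\Psi|_\nu\ge|\mu|_\nu|g|_\nu^2$, for a fixed nonzero $\mu\in F$ and all $\nu$. Therefore
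$$h(\Psi)\ge2h(g).\tag{8}$$

By the choice of $v$, all routes through $\alpha$ agree up to $\alpha$. They start from a single noise term $\psi$, at a node $w$. Let $\Theta$ be the sum of the terms of $\Phi_{aa}$ in which both routes use $\alpha$. It equals
$$\frac{gg^*}{(z-p)(z^{-1}-p)}$$
times a nonzero element of $F$ and a nonzero element of $k_0(z)$. Hence
$$h(\Theta)=2h(g)-2h(z-p)<2h(g).\tag{9}$$

If $\alpha$ is a noise pole, then $\Phi_{aa}=\Theta+\Psi$. If it is a link pole, write $T_{aw}=X+Y$, where $X$ collects the paths through $\alpha$. Then
$$\Phi_{aa}=\Theta+\psi(XY^*+YX^*)+\Psi .$$
Here $|\psi|_\nu|X|_\nu^2=|\Theta|_\nu$, and $|\psi|_\nu|Y|_\nu^2\le|\Psi|_\nu$ by claim 2 for $\Psi$. The middle term thus has norm at most $(|\Theta|_\nu|\Psi|_\nu)^{1/2}$.

In either case, $\Phi_{aa}=0$ forces $|\Theta|_\nu=|\Psi|_\nu$ at every place. So $h(\Theta)=h(\Psi)$, contradicting (8) and (9). ∎

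*Proof of Lemma 8:* The ring $B$ is finitely generated by Gordan's lemma. It is normal, being the intersection of $\mathcal P$ with the field of homogeneous fractions of degree zero. Each term of (1) has degree zero, so $A\subset B$.

Every variable lies on a route to $O$, so some monomial of $B$ contains all the variables. Hence $\dim B$ is the rank of the kernel of the grading. There are $N+|U|$ variables, and the grading has rank $|U|$, so $\dim B=N$.

The integral closure of a domain in a field is the intersection of the valuation rings containing it [15, Thm. 10.4]. A valuation ring containing $A$ has $|\Phi_{aa}|\le1$ for $a\in O$. By Lemma 7, it contains all monomials of routes to $O$. These monomials are therefore integral over $A$.

The exponents of a monomial of degree zero form a flow that is conserved at each node of $U$, if each noise exponent counts twice. Decomposing this flow into paths writes the square of the monomial as a constant times a product of such route monomials. So $B$ is finite over $A$.

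Next, for each $\gamma\in\mathbb Z^U$ and each variable $y$, there is a monomial of degree $\gamma$ that avoids $y$. It suffices to treat the degrees $\varepsilon_u$ and $-2\varepsilon_u$.

- For $\varepsilon_u$, condition (A1) gives a path from $u$ to $O$ that avoids $y$.
- For $-2\varepsilon_u$, take $c_u$ if $y\ne c_u$. Otherwise take the variable of a noise pole if $u$ is a root, and take $c_wr_\beta^2$ for a link pole $\beta:w\to u$ if it is not.

Let $f$ be homogeneous and irreducible. Multiply $f$ by a monomial of degree $-\deg f$ not divisible by $f$. This shows that $\operatorname{ord}_f$ takes the value $1$ on $B$. Choosing the monomial to avoid another irreducible polynomial instead shows that different $f$ give different valuations.

Multiplying a numerator and a denominator by a monomial not divisible by $f$ shows that the valuation ring of $\operatorname{ord}_f$ is the localization of $B$ at $f\mathcal P\cap B$. So $\operatorname{ord}_f$ is a prime divisor. These valuation rings intersect in $B$, and hence they include all prime divisors [15, Thm. 12.3].

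Finally, a divisor $\sum n_f\,f$ is principal exactly when $\prod f^{n_f}$ has degree zero. This gives the class group. ∎

*Proof of Lemma 9:* For a noise pole, (1) gives $R_\alpha=r_\alpha T_v(p)T_v(1/p)^\top/(p^{-1}-p)$. For a link pole $u\to v$, the residue of $T_w$ is $r_\alpha T_{uw}(p)T_v(p)$, so $R_\alpha=r_\alpha T_v(p)S_u(p)^\top$. If $u$ is a root, then $S_u=\phi_uT_u^*$. This gives the factorizations, and the degrees follow from the grading.

*Irreducibility.* Fix $\zeta\in\{p,1/p\}$. Let $P$ be either $T_{d_{i+1}d_i}(\zeta)$ or $\sum_{a\in O}y_aT_{a\,d(v)}(\zeta)$, where the $y_a$ are new variables. Then $P$ is multilinear, and its monomials correspond bijectively to paths. It is homogeneous for the finer grading that gives every node its own basis vector, with $y_a$ treated as an arrow leaving $a$.

Suppose that $P=f_1f_2$ with nonconstant factors. The factors are homogeneous and use disjoint sets of variables. Some path uses variables of both, and so switches from one factor to the other at a node $w$. The $w$-coordinate of $\deg f_1$ is then nonzero, so every path of $P$ visits $w$. Thus $w$ is a dominator of $v$ strictly between $d_i$ and $d_{i+1}$, or after $d(v)$. This is impossible.

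Hence $P$ is irreducible. In particular, $T_d(\zeta)$ is primitive for each free node $d$, which includes every root. The polynomial $\phi_u(p)$ is constant or linear.

*Primitivity of $S_u(p)$ when $u$ is not a root.* We may treat every $c_w$ as a variable. Indeed, scaling the nodes outside $U$ by new indeterminates makes their $c_w$ transcendental, and only multiplies variables and entries by nonzero scalars. Coprimality is preserved by Gauss's lemma and is unaffected by extension of the ground field.

Now $S_u(p)$ is a linear form in the noise coefficients. The coefficient of $c_w$ is $T_{uw}(p)T_w(1/p)$. A common irreducible factor $f$ of the entries has degree $0$ or $1$ in the noise coefficients. Let $w$ be a root ancestor of $u$.

- If the degree is $1$, then $T_u(1/p)$ is parallel to the primitive vector $T_w(1/p)$, and so is a polynomial multiple of it. This is impossible, since only $T_w$ involves the poles leaving $w$.
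- If the degree is $0$, then $f$ divides $T_u(1/p)$ and $T_{uw}(p)$. These have no variable in common, so this too is impossible.

*The last assertion.* Let $\pi$ be a path from $u$ to $O$ that starts with $\alpha$. If $u$ is a root, then $T_u(1/p)$ is multilinear and contains $r_\pi$. Otherwise choose a link pole $\beta:w\to u$. The monomial $c_wr_\beta^2r_\pi$ arises from exactly one term of $S_u(p)$. So $S_u(p)$ involves $r_\alpha$ and is not multilinear. ∎
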